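\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Age of Information in Reservation Multi-Access Networks: A First-Moment Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short derivation of the average Age of Information (AAoI) of Frame Slotted ALOHA with Reservation and Data slots (FSA-RD) and of its one-attempt variant, FSA-RD-One. We work in the symmetric Bernoulli-arrival model of Wang and Chen and exclude only the parameters at which the protocol deadlocks. A counting identity reduces the AAoI to the mean of one waiting time, so no second moment, cross moment or service-time distribution is needed. Wang and Chen's FSA-RD-One formula follows with no further assumption. Their FSA-RD formula follows under the assumption, implicit in their derivation, that an active user's outcomes in successive frames are independent and identically distributed. This assumption cannot be dropped: for the actual protocol, the formula can be too small by an arbitrarily large factor. We prove that it becomes exact, without the assumption, when one weight vector is replaced by another explicit vector.
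\end{abstract}

\section{Introduction}
Age of Information (AoI) measures how old the newest status update held by a receiver is \cite{kaul}. When many devices share a channel, the average AoI (AAoI) depends on the access protocol. It has been studied for slotted ALOHA \cite{yk}, for random access with stochastic arrivals \cite{km}, and for frame-based schemes \cite{munari}.

A recurring difficulty is that the contention met by a user is correlated over time. Ngo \emph{et al.} \cite{ngo} analyzed energy-harvesting slotted ALOHA both exactly, with a Markov chain that follows a tagged user together with the others, and approximately, by ignoring the correlation. Zhu \emph{et al.} \cite{zhu} retained the correlation in an exact analysis of feedback-free backoff protocols with generate-at-will traffic.

In Frame Slotted ALOHA with Reservation and Data slots (FSA-RD), users compete in short mini-slots for collision-free data slots \cite{roberts,szp,casares}. Wang and Chen derived AAoI formulas for FSA-RD \cite[Eq.~(20)]{wc} and for the variant FSA-RD-One, in which each update has one attempt \cite[Eq.~(26)]{wc}. The second formula also appears in \cite{wcisit}. These are the only derivations of the two formulas that we know. They use the area method of \cite{kaul}. This requires the second moment of the inter-departure time, its correlation with the service time, and the mean service time of updates that survive replacement. For FSA-RD-One it also requires two moment recursions.

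\subsection{Contributions}
We replace those computations by the mean of one waiting time (Lemma~\ref{lem:wait}). For all parameters at which the protocol does not deadlock, we obtain the following.
\begin{itemize}
\item The FSA-RD formula of \cite{wc} holds under the decoupling assumption used implicitly there (Theorem~\ref{thm:dec}). The FSA-RD-One formula holds with no such assumption (Theorem~\ref{thm:one}). After Lemma~\ref{lem:wait}, each proof needs only the mean of a geometric variable and the mean of a slot index.
\item Without decoupling, the same lemma gives the exact AAoI of FSA-RD. It is the formula of \cite{wc} with different weights (Theorem~\ref{thm:exact}).
\end{itemize}
We do not prove \cite[Eq.~(20)]{wc} as an unconditional identity, because in that form it is false (Proposition~\ref{prop:gap}).

The principle behind Lemma~\ref{lem:wait} is not new. It is the double counting of Little's law \cite{little}. Backward-looking age has been related to forward-looking detection delay by Feng and Yang \cite{feng}, and to worst-case reaction time by G\"unzel \emph{et al.} \cite{gunzel}. Additive age formulas for memoryless preemptive networks are due to Yates \cite{yates} and Nasser \emph{et al.} \cite{nasser}. The occupancy probabilities and the chain of active users are those of \cite{szp,casares,wc}, and we rederive them. Our contribution is the frame-level use of this principle, with the resulting short proofs and correction. No lemma of \cite{wc} is assumed.

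\section{System Model}
\subsection{System Description}
There are $N\ge1$ users and one access point (AP). Frame $k$ consists of the $M\ge2$ slots starting at times $kM,\dots,kM+M-1$. At the start of each slot, each user independently generates an update with probability $\rho\in(0,1]$. We call a user's updates from frame $k-1$ its \emph{batch} $k$. A batch is nonempty with probability
\[
p=1-(1-\rho)^M .
\]
Only the newest update of batch $k$ is kept. It becomes available in frame $k$ and replaces any older one. A user with an available update is \emph{active}.

The first slot of a frame has $V\ge1$ mini-slots. Each active user independently reserves with probability $\gamma\in(0,1]$, in a uniformly chosen mini-slot. A mini-slot chosen by exactly one user is a \emph{singleton}. The owners of the first $M-1$ singletons deliver their updates, in order, in slots $2,\dots,M$ of the frame. Under FSA-RD, an active user that does not deliver stays active. Under FSA-RD-One, it discards its update.

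Throughout, we exclude the \emph{deadlock} parameters. These are $N\ge2$ with $V=\gamma=1$ for FSA-RD, and $N\ge2$ with $V=\gamma=\rho=1$ for FSA-RD-One. In those cases the users eventually collide forever, and the formulas of \cite{wc} are undefined.

\subsection{The Evolution of AoI}
By symmetry we follow one tagged user. An update sent in the $\alpha$th slot of frame $k$ is received at time $kM+\alpha$. The AoI is $\delta(t)=t-u(t)$, where $u(t)$ is the generation time of the newest update received by time $t$.

We work in steady state, with frames indexed by all integers. Appendix~\ref{app:steady} checks that the steady state exists and that, from any initial state, almost surely
\begin{equation}\label{eq:avg}
\bar\Delta:=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\delta(t)=\frac1M\sum_{t=0}^{M-1}\E[\delta(t)],
\end{equation}
where the expectations are taken in steady state.

\section{Analysis of AAoI for FSA-RD}
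Let $l\in\{1,\dots,M\}$ be the time from the last update of a nonempty batch $k$ to the boundary $kM$. The time from a frame boundary back to the last generated update is geometric with mean $1/\rho$. It consists of some empty frames, $(1-p)/p$ of them on average, and a copy of $l$. Hence
\begin{equation}\label{eq:l}
\E[l]=\frac1\rho-\frac{M(1-p)}{p}.
\end{equation}

The following identity holds for both schemes, and also under Assumption~\ref{as:dec} below.

\begin{lemma}\label{lem:wait}
Let $\tau$ be the first time at which the AP receives an update of the tagged user from a batch $k\ge0$. Then
\[
\bar\Delta=\frac{M-1}{2}+\E[l]+\E[\tau].
\]
\end{lemma}
\begin{proof}
Let $b(t)$ be the batch of the update held by the AP at time $t$. Deliveries depend on which batches are nonempty, but not on the positions of updates within them. Therefore
\[
\E[\delta(t)]=t+\E[l]+M\,\E[-b(t)].
\]
For $0\le t<M$ we have $b(t)\le0$. Shifting by $j$ frames gives
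\[
\E[-b(t)]=\sum_{j\ge0}\Pr\{b(t)<-j\}
=\sum_{j\ge0}\Pr\{b(t+jM)<0\}
=\sum_{j\ge0}\Pr\{\tau>t+jM\}.
\]
As $t$ runs over $0,\dots,M-1$, the number $t+jM$ takes each nonnegative integer value once. So these sums add up to $\E[\tau]$, and \eqref{eq:avg} gives the claim.
\end{proof}

Under FSA-RD, let $G\ge0$ be the index of the first nonempty batch among $0,1,\dots$, so that $\E[G]=(1-p)/p$. The tagged user is active from frame $G$ until its next delivery, and this delivery is the one that defines $\tau$. Suppose it occurs in the $K$th of these frames, in slot $\alpha^*$. Then $\tau=M(G+K-1)+\alpha^*$. The term $M\E[G]$ cancels the last term of \eqref{eq:l}, which leaves
\begin{equation}\label{eq:main}
\boxed{\;\bar\Delta=\frac1\rho-\frac{M+1}{2}+M\,\E[K]+\E[\alpha^*].\;}
\end{equation}
No independence between $G$, $K$ and $\alpha^*$ has been used.

\subsection{Evaluation of the Per-Frame Probabilities}
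We now define the constants that appear in the formulas. Put $\mathrm B_n^j(q)=\binom nj q^j(1-q)^{n-j}$, with value $0$ unless $0\le j\le n$, and let $0^0=1$. Define
\begin{align}
\mathrm R_j^r&=\sum_{c=r}^{\min\{V,j\}}(-1)^{c-r}\binom cr\binom Vc\frac{j!}{(j-c)!}\,\frac{(V-c)^{j-c}}{V^j},\label{eq:R}\\
\mathrm D_i^s&=\sum_{j=0}^{i}\mathrm B_i^j(\gamma)\sum_{r:\ \min\{r,M-1\}=s}\mathrm R_j^r,\label{eq:D}\\
f_\alpha(m)&=\sum_{j=0}^m\frac{\mathrm B_m^j(\gamma)}{j+1}\sum_{r\ge\alpha-1}\mathrm R_{j+1}^r,\qquad 2\le\alpha\le M.\label{eq:f}
\end{align}

\begin{lemma}\label{lem:frame}
In both schemes, exactly $s$ out of $i$ active users deliver with probability $\mathrm D_i^s$. An active user facing $m$ other active users delivers in slot $\alpha$ with probability $\gamma f_\alpha(m)$.

Under FSA-RD, the number of active users is a Markov chain with transition probabilities
\[
P_{ii'}=\sum_{s=0}^i\mathrm D_i^s\,\mathrm B_{N-i+s}^{i'-i+s}(p)
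\]
and a unique stationary law $\boldsymbol\pi$. Given that the tagged user is active, the steady-state law of $m$ is proportional to $w_m=(m+1)\pi_{m+1}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

For a nonzero vector $\mathbf v=(v_0,\dots,v_{N-1})$ of nonnegative weights, write
\[
\varphi_\alpha[\mathbf v]=\frac{\sum_m v_mf_\alpha(m)}{\sum_m v_m},\qquad
p_s[\mathbf v]=\sum_{\alpha=2}^M\varphi_\alpha[\mathbf v],
\]
\begin{equation}\label{eq:Phi}
\Phi[\mathbf v]=\frac{M}{\gamma p_s[\mathbf v]}-\frac{M+1}{2}+\frac1\rho+\frac{\sum_{\alpha=2}^M\alpha\,\varphi_\alpha[\mathbf v]}{p_s[\mathbf v]}.
\end{equation}
Summing \eqref{eq:f} over $\alpha$ turns its inner sum into $\sum_r\min\{r,M-1\}\mathrm R_{j+1}^r$. Thus $p_s[\mathbf w]$ and $\varphi_\alpha[\mathbf w]$ are the constants of \cite[Lemma~3 and Corollary~1]{wc}, and $\Phi[\mathbf w]$ is the right side of \cite[Eq.~(20)]{wc}.

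\subsection{Evaluation of $\E[K]$ and $\E[\alpha^*]$ under Decoupling}
The derivation in \cite{wc} multiplies steady-state success and failure probabilities across frames to obtain its Eqs.~(13), (17) and (18). It also treats the delivery slots as independent and identically distributed (i.i.d.). We state this premise explicitly.

\begin{assumption}[Decoupling]\label{as:dec}
In every frame in which it is active, the tagged user delivers in slot $\alpha$ with probability $\gamma\varphi_\alpha[\mathbf w]$, independently of its earlier outcomes and of its generation process.
\end{assumption}

\begin{theorem}\label{thm:dec}
For non-deadlock parameters and under Assumption~\ref{as:dec}, the AAoI of FSA-RD is $\bar\Delta=\Phi[\mathbf w]$.
\end{theorem}
\begin{proof}
The variable $K$ is geometric with mean $1/(\gamma p_s[\mathbf w])$, and $\Pr\{\alpha^*=\alpha\}=\varphi_\alpha[\mathbf w]/p_s[\mathbf w]$. Substitute into \eqref{eq:main}.
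\end{proof}

Assumption~\ref{as:dec} holds in the actual network if $N=1$ or $\rho=1$, since $m$ is then constant. In general it defines an approximating single-user model, and the conclusion of Theorem~\ref{thm:dec} does not carry over to the network.

\begin{proposition}\label{prop:gap}
Consider the actual FSA-RD protocol with $N=M=2$, $V=1$ and $\gamma=1-p^2$. As $\rho\to0$,
\[
\Phi[\mathbf w]=O(1/p),\qquad \bar\Delta\ge\frac{1/3-o(1)}{p^2}.
\]
In particular, $\bar\Delta/\Phi[\mathbf w]\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\subsection{Evaluation of $\E[K]$ and $\E[\alpha^*]$ without Decoupling}
Let $x_m$ be the expected number of frames, among the $K$ frames $G,\dots,G+K-1$, in which exactly $m$ other users are active. These are the weights that the AAoI depends on.

To compute them, put $H_c^{m'}=\mathrm B_{N-1-c}^{m'-c}(p)$. This is the probability that $m'$ other users are active in the next frame when $c$ of them keep an undelivered update. For $0\le m,m'<N$, define
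\begin{align*}
A_{mm'}&=\sum_{s=0}^{m}\mathrm D_m^s\,H_{m-s}^{m'},\\
F_{mm'}&=\sum_{s=0}^{m}\mathrm D_{m+1}^s\,\frac{m+1-s}{m+1}\,H_{m-s}^{m'},\\
S_{mm'}&=\sum_{s=1}^{m+1}\mathrm D_{m+1}^s\,\frac{s}{m+1}\,H_{m+1-s}^{m'}.
\end{align*}
Let $\boldsymbol\mu$ be the row vector of length $2N$ whose first $N$ entries are $\pi_m(N-m)/N$ and whose last $N$ entries are $\pi_{m+1}(m+1)/N$, for $m=0,\dots,N-1$.

\begin{lemma}\label{lem:x}
For non-deadlock parameters, the inverses below exist and
\begin{equation}\label{eq:x}
\mathbf x=p\,\boldsymbol\mu\left(\mathbf I-(1-p)\begin{bmatrix}\mathbf A&\mathbf 0\\ \mathbf S&\mathbf F\end{bmatrix}\right)^{-1}
\begin{bmatrix}\mathbf A\\ \mathbf S+\mathbf F\end{bmatrix}(\mathbf I-\mathbf F)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:x}.
\end{proof}

\begin{theorem}\label{thm:exact}
For all non-deadlock parameters, the AAoI of the actual FSA-RD protocol is $\bar\Delta=\Phi[\mathbf x]$, with $\mathbf x$ given by \eqref{eq:x}.
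\end{theorem}
\begin{proof}
By definition, $\E[K]=\sum_m x_m$. Whether a frame is one of the $K$ frames is decided before its contention takes place. So Lemma~\ref{lem:frame} gives
\[
\Pr\{\alpha^*=\alpha\}=\sum_m x_m\,\gamma f_\alpha(m)=\gamma\,\varphi_\alpha[\mathbf x]\,\E[K].
\]
These probabilities sum to one. Hence $\E[K]=1/(\gamma p_s[\mathbf x])$ and $\Pr\{\alpha^*=\alpha\}=\varphi_\alpha[\mathbf x]/p_s[\mathbf x]$. Substitute into \eqref{eq:main}.
\end{proof}

\section{FSA-RD with One Reservation Attempt per Status Update}
Under FSA-RD-One, a user is active in frame $k$ exactly when its batch $k$ is nonempty. The number of other active users therefore has law $w^o_m=\mathrm B_{N-1}^m(p)$. Put $p_s^o=p_s[\mathbf w^o]$ and $\varphi^o_\alpha=\varphi_\alpha[\mathbf w^o]$. These are the constants of \cite[Lemma~4 and Corollary~2]{wc}, once the duplicated summation sign in that corollary is removed.

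\begin{theorem}\label{thm:one}
For all non-deadlock parameters, the AAoI of FSA-RD-One is
\[
\bar\Delta^o=\frac{M}{p\gamma p_s^o}-\frac{M(1-p)}{p}+\frac1\rho-\frac{M+1}{2}+\frac{\sum_{\alpha=2}^M\alpha\,\varphi_\alpha^o}{p_s^o}.
\]
\end{theorem}
\begin{proof}
The outcome of frame $k$ depends only on the users' batches $k$ and their choices in frame $k$. The outcomes are therefore i.i.d., and the tagged user delivers in slot $\alpha$ with probability $p\gamma\varphi^o_\alpha$. Its first delivery in a frame $k\ge0$ defines $\tau$, so
\[
\E[\tau]=M\left(\frac1{p\gamma p_s^o}-1\right)+\frac{\sum_\alpha\alpha\,\varphi^o_\alpha}{p_s^o}.
\]
Apply Lemma~\ref{lem:wait} and \eqref{eq:l}.
\end{proof}

\begin{remark}
The design rule of \cite[Lemma~5]{wc} is also immediate. Each other user independently hits the tagged user's mini-slot with probability $p\gamma/V$. Hence $\gamma p_s^o\le\gamma(1-p\gamma/V)^{N-1}$. For $0<\gamma<1$, the derivative of this bound has the sign of $V-Np\gamma$. The bound is thus largest at $\gamma=\min\{1,V/(Np)\}$. As in \cite{wc}, this optimizes the bound and not the AAoI itself.
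\end{remark}

\section{Numerical Results}
We evaluate one FSA-RD case in exact arithmetic. Take $N=M=V=2$, $\gamma=1$ and $\rho=1/2$, so that $p=3/4$. Then $f_2(0)=1$, $f_2(1)=1/4$, $\boldsymbol\pi=(1,15,72)/88$, and
\[
\mathbf A=\frac14\begin{bmatrix}1&3\\1&3\end{bmatrix},\qquad
\mathbf S=\frac14\begin{bmatrix}1&3\\0&1\end{bmatrix},\qquad
\mathbf F=\frac1{16}\begin{bmatrix}0&0\\1&11\end{bmatrix}.
\]
This gives $\mathbf w=(15,144)/88$ and $\mathbf x=(842,8292)/2915$. Therefore
\[
\Phi[\mathbf w]=\frac{297}{34}\approx8.735,\qquad
\bar\Delta=\Phi[\mathbf x]=\frac{51111}{5830}\approx8.767 .
\]
The decoupled formula is thus inexact with more than one mini-slot as well. Its error here is below $0.4\%$, and \cite{wc} reports close agreement with simulation for the parameters tested there. Proposition~\ref{prop:gap} shows that such accuracy is not uniform over the parameters.

\section{Conclusions}
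Away from deadlock, the AAoI of both reservation schemes is an explicit constant plus the mean of one waiting time. This gives short proofs of Wang and Chen's FSA-RD-One formula and, under their decoupling assumption, of their FSA-RD formula. For the actual FSA-RD protocol, the latter formula can be wrong by an unbounded factor. Replacing the weights $\mathbf w$ by $\mathbf x$ makes it exact.

\appendices
\section{Proof of Equation~\eqref{eq:avg}}\label{app:steady}
Give every user in every frame a reservation choice, to be used only if it is active. The generations and choices of the frames form an i.i.d.\ input sequence. We define a \emph{reset} at frame $k$ as follows.
\begin{itemize}
\item Under FSA-RD, every user's batch $k$ is nonempty and the tagged user alone chooses the first mini-slot. This has probability $p^N\epsilon$, where $\epsilon=(\gamma/V)(1-\gamma/V)^{N-1}>0$.
\item Under FSA-RD-One, the tagged user delivers. This has probability at least $p(\gamma/V)(1-p\gamma/V)^{N-1}>0$.
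\item Under Assumption~\ref{as:dec}, where i.i.d.\ outcomes replace the choices, the tagged user's batch $k$ is nonempty and its outcome is a success. This has probability $p\gamma p_s[\mathbf w]\ge p\epsilon$.
\end{itemize}
In each case the reset depends only on the inputs of frames $k-1$ and $k$, so resets at even frames are independent. At a reset the tagged user delivers batch $k$. From frame $k+1$ on, the active set and the tagged AoI do not depend on anything before frame $k-1$.

With two-sided inputs, running the system from the latest reset therefore defines a stationary ergodic sequence of frames, whose AoI has a geometric tail. A system started in any state has the same AoI as this one after its first reset. Birkhoff's ergodic theorem gives \eqref{eq:avg}.

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
With $j$ contenders, $c$ specified mini-slots are all singletons with probability $\frac{j!}{(j-c)!}(V-c)^{j-c}V^{-j}$. By inclusion--exclusion, \eqref{eq:R} is then the probability of exactly $r$ singletons. These produce $\min\{r,M-1\}$ deliveries, which gives \eqref{eq:D}.

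Suppose the tagged user and $j$ others reserve. Slot $\alpha$ is used exactly when $r\ge\alpha-1$, and its owner is uniform among the $j+1$ contenders. This gives \eqref{eq:f}.

After $s$ deliveries, $i-s$ users remain active. Each of the other $N-i+s$ users is active in the next frame with probability $p$, which gives $P_{ii'}$. The all-active state is reachable in one step from every state, so the stationary law of the active set is unique, and so is $\boldsymbol\pi$. By uniqueness, that law is invariant under permutations of the users. Hence the tagged user is active together with exactly $m$ others with probability $\pi_{m+1}(m+1)/N$.

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
When both users are active, one of them delivers with probability $\beta=2\gamma(1-\gamma)\le2p^2$. The transition probabilities satisfy
\[
P_{02}=p^2,\qquad P_{12}=\gamma p^2+(1-\gamma)p\sim p^2,\qquad 1-P_{22}=\beta(1-p)\sim2p^2 .
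\]
The balance equation $\pi_2(1-P_{22})=\pi_0P_{02}+\pi_1P_{12}$ thus gives $\pi_2\to1/3$.

If both users are active in frame $0$, the first delivery by either of them occurs at mean time $2/\beta$. By Lemma~\ref{lem:wait},
\[
\bar\Delta\ge\E[\tau]\ge\frac{2\pi_2}{\beta}\ge\frac{\pi_2}{p^2}.
\]

On the other hand, $P_{01}$ and $P_{11}$ are both at least $2\gamma p(1-p)$. So $\pi_1\ge2\gamma p(1-p)(1-\pi_2)\sim4p/3$. It follows that
\[
\gamma p_s[\mathbf w]=\frac{\gamma\pi_1+\beta\pi_2}{\pi_1+2\pi_2}\ge\frac{\gamma\pi_1}{2}\ge\left(\frac23-o(1)\right)p .
\]
Since $1/\rho\le2/p$, we obtain $\Phi[\mathbf w]=2/(\gamma p_s[\mathbf w])+1/\rho+1/2=O(1/p)$.

\section{Proof of Lemma~\ref{lem:x}}\label{app:x}
Take as the state the activity of the tagged user and the number $m$ of other active users, listing the inactive states first. By the symmetry noted in Appendix~\ref{app:frame}, the state in frame $-1$ has law $\boldsymbol\mu$.

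If $s$ out of $m+1$ active users deliver, the tagged user is among them with probability $s/(m+1)$. Hence $\mathbf A$, $\mathbf F$ and $\mathbf S$ describe the move from $m$ to $m'$ when the tagged user is inactive, is active and fails, and is active and delivers, respectively. Put
\[
\mathbf T=\begin{bmatrix}\mathbf A&\mathbf 0\\ \mathbf S&\mathbf F\end{bmatrix},\qquad
\mathbf U=\begin{bmatrix}\mathbf A\\ \mathbf S+\mathbf F\end{bmatrix}.
\]
In a frame in which the tagged user generates nothing, the state moves by $\mathbf T$. In a frame in which it generates an update, $m$ moves by $\mathbf U$ and the user is active in the next frame. Generation in a frame is independent of that frame's state and contention.

Consequently, the probability that $G=g$, that $K>j$, and that $m$ other users are active in frame $g+j$ is the $m$th entry of
\[
\boldsymbol\mu\,\bigl((1-p)\mathbf T\bigr)^g\,p\mathbf U\,\mathbf F^{\,j}.
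\]
Summing over $g,j\ge0$ gives \eqref{eq:x}. Both geometric series converge, because $\mathbf T$ is stochastic, $p>0$, and every row sum of $\mathbf F$ is at most $1-\epsilon$, with $\epsilon$ as in Appendix~\ref{app:steady}.

\end{document}
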